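# A short proof of the Barbour–Chen bound for matrix correlation statistics

Claude

*Autonomous unpublished manuscript*

Tests of association between two sets of pairwise similarities, measured on the same $n$ individuals, are often calibrated by relabelling the individuals at random in one of the sets. Barbour and Chen proved a Berry–Esseen bound for the resulting null distribution, and for general double-indexed permutation statistics, when $n\ge4$ and the linear component of the statistic is not zero. This paper gives a short proof of their bound, with none of its constants increased. As in the original, the linear component is covered by Bolthausen's theorem. The remainder is handled by pairing off the indices and conditioning on the unordered pairs of their images. This leaves independent random signs, and the inequalities of Bessel and Chebyshev then suffice. The same proof applies to remainders of any degree $d$, with $1+\sqrt d$ in place of the coefficient $1+\sqrt2$.

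## 1. Introduction

Suppose that $a_{ij}$ and $b_{ij}$ are two symmetric measures of the closeness of individuals $i$ and $j$, for $i,j\in[n]:=\{1,\ldots,n\}$. To decide whether they are related, one can follow Daniels (1944) and Mantel (1967), and refer the sum of their products to the distribution of

$$W:={\sum_{i,j}}' a_{ij}b_{\pi(i)\pi(j)}. \tag{1.1}$$

Throughout, $\pi$ is a uniform random permutation of $[n]$, $n\ge4$, and a prime restricts a sum to distinct indices. The statistic $W$ is a special case of

$$X:=\sum_{i=1}^n\sum_{j=1}^n C(i,j;\pi(i),\pi(j)), \tag{1.2}$$

where $C$ is any real array.

The usual route to a normal approximation passes through the *linear* statistics of Hoeffding (1951), those of the form

$$V:=\sum_{i=1}^n c(i,\pi(i)).$$

Call the real matrix $c$ *standardized* if its row and column sums vanish and $\sum_{i,l}c^2(i,l)=n-1$, so that $V$ has mean 0 and variance 1. Bolthausen (1984) proved that there is a universal constant $K$ such that, for every standardized $c$,

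$$\sup_z|\mathbb P[V\le z]-\Phi(z)|\le K\gamma,\qquad \gamma:=n^{-1}\sum_{i,l}|c(i,l)|^3, \tag{1.3}$$

where $\Phi$ is the standard normal distribution function. Explicit values of $K$ are given by Chen & Fang (2015) and Roos (2020).

Now write $X=\mu+\sigma(V+\Delta)$, where $\mu:=\mathbb EX$ and $\sigma V$ is the projection of $X-\mu$ on the linear statistics, and suppose that its standard deviation $\sigma$ is positive. The problem is to measure the effect of the remainder $\Delta$. For $W$, Barbour & Eagleson (1986) did so in a Wasserstein metric. Zhao *et al.* (1997) obtained a bound for $X$ in Kolmogorov distance, but it involves third powers of the entries of the quadratic part, and can be large for sparse arrays. Barbour & Chen (2005, Theorems 2.4 and 3.3) showed that the standard deviation $\tilde\delta_2$ of $\Delta$ is enough:

$$\sup_z|\mathbb P[X-\mu\le\sigma z]-\Phi(z)|\le(2+K)\delta+12\delta^2+(1+\sqrt2)\tilde\delta_2. \tag{1.4}$$

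Here $\delta=16\{n/(n-2)\}^3\gamma$; their notation is recalled in Section 3.

Their proof, the only one known to us, uses the exchangeable pair generated by a random transposition. It requires the conditional means of the increments of both $V$ and $\Delta$, and these calculations rely on the exact centring of the quadratic array. It also requires a variance estimate for a further double-indexed statistic, obtained by considering the ways in which four indices can coincide.

In Theorem 2.3, we show that, for any standardized $c$ and any $\Delta$ which is a sum of functions each depending on at most $d$ of the values $\pi(1),\ldots,\pi(n)$,

$$\sup_z|\mathbb P[V+\Delta\le z]-\mathbb P[V\le z]|\le32\gamma+(1+\sqrt d)\|\Delta\|_2, \tag{1.5}$$

where $\|\Delta\|_2:=(\mathbb E\Delta^2)^{1/2}$. The proof of (1.5) is elementary and does not use (1.3). Taking $d=2$ and adding (1.3) gives (1.4), with $2+K$ reduced to $2+K/16$ and without the term $12\delta^2$.

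The idea is to use only $\lfloor n/2\rfloor$ *disjoint* transpositions, fixed in advance. On each orbit of the group that they generate, $V$ is a weighted sum of independent signs, and $\Delta$ is a polynomial of degree at most $d$ in these signs. The increments of $\Delta$ are therefore controlled by Parseval's identity, and no calculation with its array is needed. The sizes of the increments of $V$ are constant on each orbit. It only remains to check that they are large enough on most orbits, and this is easy because they involve disjoint pairs of indices.

Several ingredients are borrowed. The reduction to an interval of random length, the test function in Lemma 2.1 and the truncation at a multiple of the third moment are those of Chen & Shao (2007), and are also used by Barbour & Chen (2005). Lemma 2.1 is a variant, for signs, of Chen and Shao's inequality (5.2). Its last step resembles the familiar bound for the influences of a monotone Boolean function (O'Donnell 2014, Chapter 2). Extracting independent signs from disjoint transpositions is a known device in the theory of anticoncentration: see Kwan, Sudakov & Tran (2019) for polynomials in a random subset, and Hunter, Pohoata & Zhu (2026, Lemma 2.5) for linear permutation statistics. Our contribution is to show that this device yields (1.5), and hence all of (1.4).

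**Remark:** Like (1.4), the bound (1.5) is informative only when the linear component dominates. For results under other conditions, which cover statistics such as the number of descents, see Fang & Röllin (2015) and Liu, Shao & Xu (2026).

## 2. Perturbed linear statistics

We begin with a concentration inequality for independent signs.

**Lemma 2.1:** *Let $\varepsilon_1,\ldots,\varepsilon_m$ be independent and uniform on $\{-1,1\}$. Let $V=v+\frac12\sum_k h_k\varepsilon_k$, for real $v,h_1,\ldots,h_m$, and let $\Delta$ be a polynomial of degree at most $d$ in the $\varepsilon_k$. If $\theta>0$ satisfies $\sum_k\min(h_k^2,\theta^2)\ge1$, then, for all $z$,*

$$\mathbb P[z\le V\le z+|\Delta|]\le2\theta+(1+\sqrt d)\|\Delta\|_2.$$

**Proof:** Call the event $A$. Replacing $\varepsilon_k$ by $-\varepsilon_k$ if necessary, we may take $h_k\ge0$. For $y\ge0$, set

$$f(x,y):=\operatorname{median}\{-\tfrac12y-\theta,\ x-z-\tfrac12y,\ \tfrac12y+\theta\}.$$

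This function is non-decreasing in $x$, with slope 1 on $[z-\theta,z+y+\theta]$, and is $\frac12$-Lipschitz in $y$. Put $U:=f(V,|\Delta|)$, so that $|U|\le\theta+\frac12|\Delta|$.

Let a superscript $(k)$ indicate that $\varepsilon_k$ has been reversed. Then $V-V^{(k)}=\varepsilon_kh_k$, and changing the two arguments of $f$ one at a time gives

$$\varepsilon_k(U-U^{(k)})\ge\min(h_k,\theta)\mathbf 1_A-\tfrac12|\Delta-\Delta^{(k)}|.$$

The left-hand side has expectation $2\mathbb E\{\varepsilon_kU\}$, so that

$$\min(h_k,\theta)\,\mathbb P[A]\le2|\mathbb E\{\varepsilon_kU\}|+\tfrac12\|\Delta-\Delta^{(k)}\|_2.$$

Taking Euclidean norms with respect to $k$, we obtain

$$\mathbb P[A]\le2\Big(\sum_k(\mathbb E\{\varepsilon_kU\})^2\Big)^{1/2}+\tfrac12\Big(\sum_k\|\Delta-\Delta^{(k)}\|_2^2\Big)^{1/2}.$$

By Bessel's inequality, the first term is at most $2\|U\|_2\le2\theta+\|\Delta\|_2$. For the second, write $\Delta=\sum_{|F|\le d}\alpha_F\prod_{k\in F}\varepsilon_k$. The products are orthonormal, and hence

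$$\sum_k\|\Delta-\Delta^{(k)}\|_2^2=4\sum_F|F|\,\alpha_F^2\le4d\,\|\Delta\|_2^2.\qquad\blacksquare$$

Now let $c$ be standardized, with $V$ and $\gamma$ as in the introduction. Set $\theta:=8\gamma$ and $m:=\lfloor n/2\rfloor$. Exchanging the values $\pi(i)=r$ and $\pi(j)=s$ reduces $V$ by

$$h(i,j,r,s):=c(i,r)+c(j,s)-c(i,s)-c(j,r).$$

The next lemma supplies the hypothesis of Lemma 2.1.

**Lemma 2.2:** *If $\theta<1/4$, there are disjoint pairs $\{i_k,j_k\}\subset[n]$, $1\le k\le m$, such that*

$$T:=\sum_{k=1}^m\min\{h^2(i_k,j_k,\pi(i_k),\pi(j_k)),\theta^2\}$$

*satisfies $\mathbb P[T<1]\le2\theta$.*

**Proof:** Let $I,J,R,S$ be independent and uniform on $[n]$, and write $H:=h(I,J,R,S)$ and $\xi:=c(I,R)$. Then $\mathbb E\xi^2=(n-1)/n^2$ and $\mathbb E|\xi|^3=\gamma/n$. Since $n\ge4$, Hölder's inequality gives

$$\theta^2\ge64(n-1)^3/n^4\ge27/n, \tag{2.1}$$

and in particular $n>432$.

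In the expansion of $H^2$, every cross term has mean zero given $(I,R)$, because one of $J$ and $S$ occurs in exactly one of its two factors. So, using symmetry and Hölder's inequality,

$$\mathbb EH^2=4\mathbb E\xi^2,\qquad \mathbb E|H|^3\le4\mathbb E\{|\xi|H^2\}\le16\mathbb E|\xi|^3.$$

As $\min(x^2,\theta^2)\ge x^2-2|x|^3/(5\theta)$ for all $x$, it follows that

$$\mathbb E\min(H^2,\theta^2)\ge\frac{4(n-1)}{n^2}-\frac4{5n}\ge\frac{3.1}n.$$

Conditioning on $\{I\ne J,\ R\ne S\}$ cannot decrease this expectation, since $H=0$ otherwise. Hence the average of $\mathbb ET$ over all choices of $m$ disjoint pairs is at least $3.1m/n\ge3/2$. Fix a choice for which $t:=\mathbb ET\ge3/2$.

The summands $Y_k$ of $T$ lie in $[0,\theta^2]$, so that $\mathbb EY_k^2\le\theta^2\mathbb EY_k$. For $k\ne l$, the four values of $\pi$ which determine $Y_k$ and $Y_l$ are uniform over the quadruples of distinct indices. Dropping the requirement that the two pairs of values be disjoint only adds non-negative terms, so that

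$$\mathbb E\{Y_kY_l\}\le\frac{n(n-1)}{(n-2)(n-3)}\,\mathbb EY_k\,\mathbb EY_l\le\Big(1+\frac6n\Big)\mathbb EY_k\,\mathbb EY_l.$$

Thus $\operatorname{Var}T\le\theta^2t+6t^2/n$. Since $t-1\ge t/3$, Chebyshev's inequality and (2.1) give

$$\mathbb P[T<1]\le\frac{9\theta^2}t+\frac{54}n\le8\theta^2\le2\theta.\qquad\blacksquare$$

Say that a function of $\pi$ has *degree at most $d$* if it is a sum of functions, each depending on at most $d$ of the values $\pi(1),\ldots,\pi(n)$.

**Theorem 2.3:** *Let $n\ge4$, let $c$ be standardized, and let $\Delta=\Delta(\pi)$ have degree at most $d$. Then*

$$\sup_z|\mathbb P[V+\Delta\le z]-\mathbb P[V\le z]|\le32\gamma+(1+\sqrt d)\|\Delta\|_2,$$

*and so, with $K$ as in (1.3),*

$$\sup_z|\mathbb P[V+\Delta\le z]-\Phi(z)|\le(32+K)\gamma+(1+\sqrt d)\|\Delta\|_2. \tag{2.2}$$

**Proof:** Since $32\gamma=4\theta$, we may suppose that $\theta<1/4$. Take the pairs given by Lemma 2.2, and let $\mathcal G$ be the $\sigma$-field generated by the *unordered* sets $\{\pi(i_k),\pi(j_k)\}$, $1\le k\le m$. If $n$ is odd, these sets also determine the value of $\pi$ at the unpaired index.

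Given $\mathcal G$, the signs $\varepsilon_k:=\operatorname{sgn}(\pi(i_k)-\pi(j_k))$ are independent and uniform, and each $\pi(i)$ is a function of at most one of them. Thus $\Delta$ is a polynomial of degree at most $d$ in the signs, and $V=v+\frac12\sum_kh_k\varepsilon_k$, where $v$ and the $h_k$ are $\mathcal G$-measurable and $|h_k|=|h(i_k,j_k,\pi(i_k),\pi(j_k))|$. In particular, $T=\sum_k\min(h_k^2,\theta^2)$ is $\mathcal G$-measurable, and Lemma 2.1 applies conditionally on $\mathcal G$ whenever $T\ge1$. Hence

$$\begin{aligned}\mathbb P[z\le V\le z+|\Delta|]&\le\mathbb P[T<1]+2\theta+(1+\sqrt d)\,\mathbb E\sqrt{\mathbb E(\Delta^2\mid\mathcal G)}\\&\le4\theta+(1+\sqrt d)\|\Delta\|_2.\end{aligned}$$

Replacing $c$ and $z$ by $-c$ and $-z$ gives the same bound for $\mathbb P[z-|\Delta|\le V\le z]$. The difference $\mathbb P[V+\Delta\le z]-\mathbb P[V\le z]$ is at most the first of these probabilities, and at least minus the second. This proves the first assertion, and (1.3) then gives (2.2). ∎

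## 3. Matrices and general arrays

It remains to express (2.2) in the notation of Barbour & Chen (2005). For $X$ as in (1.2), with mean $\mu$, define

$$c^*(i,l):=\frac{n-1}{2n(n-2)}\{\mathbb E(X\mid\pi(i)=l)-\mu\},$$

$$\widetilde V:=2(n-2)\sum_{i=1}^nc^*(i,\pi(i)),\qquad\widetilde\Delta:=X-\mu-\widetilde V.$$

The row and column sums of $c^*$ vanish, because the events $\{\pi(i)=l\}$ partition the sample space when either index is held fixed. Evaluating the conditional expectation shows that $2(n-2)c^*$ is obtained by centring the rows and columns of the matrix

$$C(i,i;l,l)+\frac{(n-1)\{C(i,+;l,+)+C(+,i;+,l)\}+C(i,+;+,l)+C(+,i;l,+)}{n(n-2)},$$

where $+$ denotes summation over all values different from the other index of the same pair. This is Barbour and Chen's definition of $c^*$.

For $p=2,3$, write $C_{1p}:=n^{-2}\sum_{i,l}|c^*(i,l)|^p$. Assuming that $C_{12}>0$, set

$$\sigma^2:=\frac{4n^2(n-2)^2}{n-1}C_{12},\qquad\delta_1:=n^4\sigma^{-3}C_{13},\qquad\delta:=128\delta_1,\qquad\tilde\delta_2:=\sigma^{-1}\|\widetilde\Delta\|_2.$$

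Barbour and Chen also estimate $\tilde\delta_2$ in terms of the array. Their estimate plays no part in our approximation argument, but it appears in the statement of their theorem, so we include a proof.

Among the functions $g(i,j)$ of ordered pairs of distinct indices, let $Q$ be the orthogonal projection onto those with zero row and column sums. Its kernel consists of the functions $u(i)+w(j)$. Regard the entries $C(i,j;r,s)$ with $i\ne j$ and $r\ne s$ as a square matrix $M$ of order $n(n-1)$, and put

$$\widetilde C:=QMQ,\qquad C_{22}:=\{n(n-1)\}^{-2}{\sum_{i,j}}'{\sum_{r,s}}'\widetilde C^2(i,j;r,s).$$

Written out in full, $QMQ$ is their array $\widetilde C$.

**Lemma 3.1:** *For $n\ge4$, we have $\widetilde\Delta={\sum}'_{i,j}\widetilde C(i,j;\pi(i),\pi(j))$ and*

$$\mathbb E\widetilde\Delta^2\le\frac{2n(n-1)^2}{n-3}C_{22},$$

*with equality if $\widetilde C$ is symmetric in each of its two pairs of indices.*

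**Proof:** Call the sum $D$. Group its terms according to whether their indices share two, one or no elements with $\{i,j\}$. Since $\widetilde C$ sums to zero over any one index, this gives

$$\mathbb E(D\mid\pi(i)=r,\pi(j)=s)=\frac n{n-2}(x_1+x_2)+\frac{x_1+x_2+x_3+x_4}{(n-2)(n-3)}, \tag{3.1}$$

where $x_1,\ldots,x_4$ denote $\widetilde C(i,j;r,s)$, $\widetilde C(j,i;s,r)$, $\widetilde C(j,i;r,s)$ and $\widetilde C(i,j;s,r)$. Multiply by $x_1/\{n(n-1)\}$, sum over $i\ne j$ and $r\ne s$, and use $2x_1x_q\le x_1^2+x_q^2$. The result is

$$\mathbb ED^2\le n(n-1)C_{22}\Big\{\frac{2n}{n-2}+\frac4{(n-2)(n-3)}\Big\}=\frac{2n(n-1)^2}{n-3}C_{22},$$

with equality if the four $x_q$ always agree.

To identify $D$, let $\Pi$ be the permutation matrix induced by $\pi$ on ordered pairs. It commutes with $Q$, so that, in the trace inner product, the terms of $X$ with $i\ne j$ add up to

$$\langle M,\Pi\rangle=D+\langle(\mathrm{Id}-Q)M(\mathrm{Id}-Q),\Pi\rangle. \tag{3.2}$$

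The last term is a sum of expressions ${\sum}'_{i,j}\{u(i)+w(j)\}\{u'(\pi(i))+w'(\pi(j))\}$, each of which is a linear statistic. Hence $L:=\widetilde\Delta-D$ is a linear statistic.

Averaging (3.1) over $s$ gives $\mathbb E(D\mid\pi(i)=r)=0$. Also $\mathbb E(\widetilde\Delta\mid\pi(i)=r)=0$, because $\mathbb E(\widetilde V\mid\pi(i)=r)=2n(n-2)c^*(i,r)/(n-1)$. Thus $L$ is orthogonal to every linear statistic, including itself, and so $L=0$. ∎

**Theorem 3.2:** *Let $X$ be as in (1.2), with $n\ge4$ and $C_{12}>0$. Then*

$$\sup_z|\mathbb P[X-\mu\le\sigma z]-\Phi(z)|\le\Big(2+\frac K{16}\Big)\delta+(1+\sqrt2)\tilde\delta_2, \tag{3.3}$$

*where $\tilde\delta_2^2\le2n(n-1)^2C_{22}/\{(n-3)\sigma^2\}$. In particular, (1.4) holds.*

**Proof:** The matrix $c:=2(n-2)c^*/\sigma$ is standardized, with $\gamma=8(1-2/n)^3\delta_1\le\delta/16$. The remainder $\Delta:=\widetilde\Delta/\sigma$ has degree at most 2, by its definition. So (3.3) follows from (2.2), and the estimate of $\tilde\delta_2$ is Lemma 3.1. ∎

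For the statistic $W$ of (1.1), define

$$A_0:=\frac1{n(n-1)}{\sum_{i,j}}'a_{ij},\qquad a_i^*:=\frac1{n-2}\sum_{j:j\ne i}(a_{ij}-A_0),\qquad\tilde a_{ij}:=a_{ij}-a_i^*-a_j^*-A_0,$$

$$A_{1p}:=\frac1n\sum_{i=1}^n|a_i^*|^p,\qquad A_{22}:=\frac1{n(n-1)}{\sum_{i,j}}'\tilde a_{ij}^2,$$

and likewise for $b$.

**Corollary 3.3:** *Let $a$ and $b$ be symmetric, with $n\ge4$ and $A_{12}B_{12}>0$. Then (3.3) holds for $W$, with $\mu=n(n-1)A_0B_0$, $\delta=128n^4\sigma^{-3}A_{13}B_{13}$,*

$$\sigma^2=\frac{4n^2(n-2)^2}{n-1}A_{12}B_{12}\qquad\text{and}\qquad\tilde\delta_2^2=\frac{(n-1)^3}{2n(n-2)^2(n-3)}\,\frac{A_{22}B_{22}}{A_{12}B_{12}}.$$

**Proof:** Take $C(i,j;r,s):=a_{ij}b_{rs}\mathbf 1\{i\ne j,\ r\ne s\}$. The $a_i^*$ sum to zero, and so do the rows and columns of $\tilde a$, so that $Qa=\tilde a$. Similarly $Qb=\tilde b$, and hence $\widetilde C(i,j;r,s)=\tilde a_{ij}\tilde b_{rs}$. Now (3.2) becomes

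$$W=\widetilde\Delta+n(n-1)A_0B_0+2(n-2)\sum_{i=1}^na_i^*b_{\pi(i)}^*.$$

Conditioning on $\pi(i)=l$ shows that $c^*(i,l)=a_i^*b_l^*$. Thus $C_{1p}=A_{1p}B_{1p}$ and $C_{22}=A_{22}B_{22}$, and equality holds in Lemma 3.1. The corollary follows from Theorem 3.2. ∎

Theorem 3.2 and Corollary 3.3 contain Theorems 3.3 and 2.4 of Barbour & Chen (2005), respectively. In the statement of their Theorem 2.4, the factor $A_{12}B_{12}$ in $\delta_1$ is a misprint for $A_{13}B_{13}$, as their (1.5) and (2.17) show.

**Remark:** The proof of (3.3) uses nothing about $X$ except its degree. Let $X$ be any statistic of degree at most $d$, such as a measure of association based on triples of individuals when $d=3$, and define $c^*$ from its conditional expectations as above. If $n\ge4$ and $C_{12}>0$, then (3.3) holds with $1+\sqrt d$ in place of $1+\sqrt2$.

## References

1. A. D. Barbour & L. H. Y. Chen (2005) The permutation distribution of matrix correlation statistics. In: *Stein's method and applications*, Eds A. D. Barbour & L. H. Y. Chen, 223–245. World Scientific, Singapore.
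2. A. D. Barbour & G. K. Eagleson (1986) Random association of symmetric arrays. *Stoch. Analysis Applics* **4**, 239–281.
3. E. Bolthausen (1984) An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. verw. Geb.* **66**, 379–386.
4. L. H. Y. Chen & X. Fang (2015) On the error bound in a combinatorial central limit theorem. *Bernoulli* **21**, 335–359.
5. L. H. Y. Chen & Q.-M. Shao (2007) Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13**, 581–599.
6. H. E. Daniels (1944) The relation between measures of correlation in the universe of sample permutations. *Biometrika* **33**, 129–135.
7. X. Fang & A. Röllin (2015) Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. *Bernoulli* **21**, 2157–2189.
8. W. Hoeffding (1951) A combinatorial central limit theorem. *Ann. Math. Statist.* **22**, 558–566.
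9. Z. Hunter, C. Pohoata & D. G. Zhu (2026) A Halász-type theorem for permutation anticoncentration. arXiv:2601.06019.
10. M. Kwan, B. Sudakov & T. Tran (2019) Anticoncentration for subgraph statistics. *J. London Math. Soc.* **99**, 757–777.
11. S.-H. Liu, Q.-M. Shao & J.-Y. Xu (2026) Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
12. N. Mantel (1967) The detection of disease clustering and a generalized regression approach. *Cancer Res.* **27**, 209–220.
13. R. O'Donnell (2014) *Analysis of Boolean functions.* Cambridge University Press.
14. B. Roos (2020) On the accuracy in a combinatorial central limit theorem: the characteristic function method. arXiv:2004.11739.
15. L. Zhao, Z. Bai, C.-C. Chao & W.-Q. Liang (1997) Error bound in a central limit theorem of double-indexed permutation statistics. *Ann. Statist.* **25**, 2210–2227.
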